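# Adaptive Stochastic ADMM with an Optimal Number of Proximal Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive stochastic ADMM minimizes $\ell(w)+\varphi(v)$ subject to $Aw+Bv=b$, using stochastic subgradients of $\ell$ and proximal steps on $\varphi$. The error bound of Zhao, Yang, Zhang and Li is an AdaGrad term plus a coupling term of order $\|Bv_*\|_2/N$, where $N$ is the number of proximal steps. Their method takes one proximal step per sample, hence $O(\varepsilon^{-2})$ of them for accuracy $\varepsilon$. Sliding methods later lowered this count to $O(\varepsilon^{-1})$.

We keep the AdaGrad term up to a constant and reduce the coupling term to order $\|Bv_*\|_p/N^{1/2+1/p}$, for any $p\in[1,2]$, with no logarithm and no dependence on the dimension. Thus $O(\varepsilon^{-2/3})$ proximal steps suffice under an $\ell_1$ bound, at the optimal sample complexity. For a problem with $m$ constraints, $O(m\log(1/\varepsilon))$ steps also suffice. A lower bound for randomized methods shows that the dimension-free rates are optimal for every $p$.

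## 1 Introduction

The alternating direction method of multipliers (ADMM) [1] addresses convex problems of the form

$$\min_{w\in\mathcal W,\ v\in\mathcal V} f(w,v):=\ell(w)+\varphi(v)\quad\text{s.t.}\quad Aw+Bv=b\in\mathbb R^m. \tag{1}$$

Its ergodic rate is $O(1/T)$ [2]. When $\ell$ is an expectation, stochastic ADMM [3] replaces it by a sampled linearization. Given a solution $(w_*,v_*)$ with value $f_*$, accuracy is measured by

$$\operatorname{Err}(w,v)=f(w,v)-f_*+\rho\|Aw+Bv-b\|_2 .$$

Zhao, Yang, Zhang and Li [4] equipped stochastic ADMM with the AdaGrad metric [5, 6]. After $T$ subgradients and $T$ solutions of the $v$-subproblem, which we call *$v$-steps*, their bound is

$$\frac{\sqrt2\,\mathbb E\mathcal R}{T}+\frac{\beta\|Bv_*\|_2^2}{2T}+\frac{\rho^2}{2\beta T}. \tag{2}$$

Here $\mathcal R=D_\infty\sum_i\|g_{1:T,i}\|_2$ for the diagonal metric and $\mathcal R=D_2\operatorname{tr}\big((\sum_tg_tg_t^\top)^{1/2}\big)$ for the full one, where $D_\infty$ and $D_2$ are diameters of $\mathcal W$. The best penalty $\beta$ turns the last two terms into $\rho\|Bv_*\|_2/T$.

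A $v$-step can be far more expensive than a sample, for example when it is a hard projection or a round of communication. Gradient sliding [7] and related methods [8, 9, 10] use $O(\varepsilon^{-2})$ subgradients but only $O(\varepsilon^{-1})$ expensive steps. To our knowledge, this is the best count known at the optimal sample complexity. It agrees with lower bounds stated in terms of the Euclidean norm of the solution [11, 12].

Recently, Bullins et al. [13] and Loginov et al. [14] showed that a smaller ball can give a better exponent. For instance, a Euclidean-Lipschitz convex function can be minimized over the $\ell_1$ ball at rate $\widetilde O(1/N)$ from exact subgradients. Smooth objectives are also treated in [14]. Noise obstructs a direct use of this idea in (1), because making a cutting plane accurate to $\varepsilon$ by averaging costs order $\varepsilon^{-2}$ samples for that one cut.

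**Our contribution.** We give a splitting method in which only $v$-steps produce cuts, while the samples enter linearly. Let $\Gamma$ be the AdaGrad constant defined in Section 2.1, for which $\mathbb E\mathcal R\le\Gamma\sqrt T$. Suppose $\|Bv_*\|_p\le R$ with $1\le p\le2$. For any $N\le T$, the method uses $O(T)$ subgradients and $O(N)$ $v$-steps in expectation, and attains

$$\mathbb E\operatorname{Err}=O\Big(\frac{\Gamma}{\sqrt T}+\frac{\rho R}{N^{1/2+1/p}}\Big).$$

Theorem 1 gives the data-dependent form that corresponds to (2). The resulting complexities are as follows, up to constants.

| Method | Subgradients | $v$-steps $N$ |
|---|---|---|
| Zhao et al. [4] | $\Gamma^2/\varepsilon^2+\rho\lVert Bv_*\rVert_2/\varepsilon$ | the same number |
| Sliding [7–10] | order $\varepsilon^{-2}$ | order $\varepsilon^{-1}$ |
| Corollary 1 | $\Gamma^2/\varepsilon^2+N$ | $X:=(\rho R/\varepsilon)^{2p/(p+2)}$ |
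| Corollary 2, if $X\ge m$ | $\Gamma^2/\varepsilon^2+N$ | $m+m\log(X/m)$ |
| Lower bound, Theorem 2 | | $\min\{X,m\}$ |

Several ingredients are borrowed. The inner loop is proximal follow-the-regularized-leader [6], used in the manner of sliding. Trust regions with a variable step weight come from ball-oracle methods [15], and separating the choice of a weight from an unbiased update appears in [10]. Cutting at an approximate center of gravity is classical [16]. Comparison with a translated prior is a device from sparse exponential weighting [17]. The new step is a cut formed from two $v$-steps that pays for every shortened iteration (Lemmas 2 and 3).

**Organization.** Section 2 contains the method and its analysis, Section 3 the lower bound, and Section 4 closing remarks.

## 2 Adaptive Stochastic ADMM with Learned Trust Regions

### 2.1 Problem Formulation

Write $\|\cdot\|$ for the Euclidean norm, $\|x\|_H^2=x^\top Hx$, and $x_+=\max\{x,0\}$. The set $\mathcal W\subset\mathbb R^d$ is compact and convex, $\mathcal V$ is convex, and $\ell,\varphi$ are convex and possibly nonsmooth. The data $\mathcal W,A,B,b$ are explicit.

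We assume that (1) has a solution and a multiplier $\theta_*$ with $\|\theta_*\|\le\rho$, so that

$$f(w,v)-f_*\ge\langle\theta_*,Aw+Bv-b\rangle\quad\text{on }\mathcal W\times\mathcal V. \tag{3}$$

This is the usual condition under which $\operatorname{Err}\ge0$.

**Subgradients.** A query at $w\in\mathcal W$ draws a fresh sample $\xi$ and returns $g=\ell'(w,\xi)$, whose mean $\ell'(w)$ is a subgradient of $\ell$. Partition the coordinates into $J$ groups, and let $x_{[j]}$ be the part of $x$ in group $j$. Let $D_j>0$ bound $\|(w-w')_{[j]}\|$ on $\mathcal W$, and assume $\mathbb E\|g_{[j]}\|^2\le G_j^2$ at every $w$. Define

$$\mathcal R=\sum_jD_j\Big(\sum_{g\text{ drawn}}\|g_{[j]}\|^2\Big)^{1/2},\qquad \Gamma=\sum_jD_jG_j .$$

Singleton groups with $D_j=D_\infty$ give the diagonal quantity in (2). A single group gives $D_2(\sum\|g\|^2)^{1/2}$, which is at most the full-matrix quantity.

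**Proximal steps.** Put $y(w)=b-Aw$ and $y_*=y(w_*)=Bv_*$. A $v$-step at $(y,\theta)$ returns a minimizer, assumed to exist, in

$$\phi_\theta(y)=\min_{v\in\mathcal V}\Big\{\varphi(v)-\langle\theta,Bv-y\rangle+\frac\beta2\|Bv-y\|^2\Big\}.$$

The minimizer depends only on $y+\theta/\beta$, so this is the ordinary ADMM subproblem. The function $\phi_\theta$ is convex, its gradient $\theta-\beta(Bv-y)$ is $\beta$-Lipschitz, and $\phi_\theta(y_*)\le\varphi(v_*)$.

### 2.2 Algorithm

The parameters are $\beta>0$, $\kappa\ge\tau>0$ and positive integers $n,N$. Set

$$\varepsilon=\beta\tau^2,\qquad\lambda=10^6\varepsilon .$$

The method learns two metrics. The first is of AdaGrad type. It keeps numbers $\sigma_j$, initially $\varepsilon/(JD_j)$, which define

$$H=\bigoplus_j(\sigma_j/D_j)I,\qquad \Lambda=\sum_jD_j\sigma_j.$$

To *record* a vector $x$ is to add $\|x_{[j]}\|^2$ to each $\sigma_j^2$. If this changes $(H,\Lambda)$ into $(H',\Lambda')$, then for $w,w'\in\mathcal W$,

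$$\|w-w'\|_H^2\le\Lambda,\qquad\|w-w'\|^2_{H'-H}\le\Lambda'-\Lambda,\qquad\|x\|^2_{H'^{-1}}\le2(\Lambda'-\Lambda). \tag{4}$$

The last inequality follows from $(\sigma'^2-\sigma^2)/\sigma'\le2(\sigma'-\sigma)$. Let $H_t,\Lambda_t$ be the values at the start of iteration $t$, and put $\delta_t=\Lambda_{t+1}-\Lambda_t$. Thus $\Lambda_1=\varepsilon$.

The second metric comes from a log-concave density $P_t$ on $\mathbb R^m$ that tracks $y_*$. Let $\hat y_t$ and $\Sigma_t$ be its mean and covariance. The method uses any $y_t,C_t$ with

$$\tfrac12C_t\preceq\Sigma_t\preceq C_t,\qquad\|y_t-\hat y_t\|_{C_t^{-1}}\le\tfrac1{500}. \tag{5}$$

The exact moments qualify, and computing them requires no oracle call.

**Algorithm 1.** Start with $c_1\in\mathcal W$, $\theta_1=0$ and $P_1(y)\propto e^{-\|y\|_1/\kappa}$. Write $\phi_t=\phi_{\theta_t}$. For $t=1,2,\dots$:

1. **Trust region.** Let
$$\mathcal S_t=\Big\{w\in\mathcal W:\ \|w-c_t\|_{H_t}\le2\sqrt\varepsilon,\ \ \|y(w)-y_t\|_{C_t^{-1}}\le\tfrac1{100}\Big\}.$$
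If it is empty, the iteration is *idle*. In that case skip steps 2–4, take $z_t,\mu_t,s_t,r_t,e_{t,i}$ to be zero, and require $a_t=0$.

2. **First $v$-step.** Compute $q_t=\nabla\phi_t(y_t)$.

3. **$w$-steps.** Put $H^0=H_t$. For $i=1,\dots,n$, let $w_{t,i}$ minimize over $\mathcal S_t$ the quadratic
$$F_i(w)=\tfrac12\|w-c_t\|_{H^0}^2-\tfrac in\langle A^\top q_t,w\rangle+\sum_{l<i}\psi_l(w).$$
Draw two independent subgradients $g_{t,i},g'_{t,i}$ at $w_{t,i}$. Record $g_{t,i}/n$, call the resulting matrix $H^i$, and set
$$\psi_i(w)=\tfrac1n\langle g_{t,i},w-w_{t,i}\rangle+\tfrac12\|w-w_{t,i}\|^2_{H^i-H^{i-1}}.$$

4. **Second $v$-step.** Let $w_t=\frac1n\sum_iw_{t,i}$, and let $v_t$ be the $v$-step at $(y(w_t),\theta_t)$. Set
$$r_t=Aw_t+Bv_t-b,\qquad s_t=\nabla\phi_t(y(w_t))-q_t,$$
$$z_t=\tfrac1n\sum_ig_{t,i}-A^\top q_t,\qquad\mu_t=\min_{w\in\mathcal S_t}\langle z_t,w\rangle .$$

5. **Weight.** Without looking at the $g'_{t,i}$, find $a_t\ge0$, $u_t\in\mathbb R^d$ and $\pi_t\in\mathbb R^m$ such that, for all $w\in\mathcal W$,
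$$a_t(\langle z_t,w\rangle-\mu_t)+\langle u_t,w-c_t\rangle+\langle\pi_t,y(w)-y_t\rangle\ge2\sqrt\varepsilon\|u_t\|_{H_t^{-1}}+\tfrac1{100}\|\pi_t\|_{C_t}, \tag{6}$$
normalized by
$$a_t\varepsilon+\sqrt\varepsilon\|u_t\|_{H_t^{-1}}+\tfrac1{200}\big(\|\pi_t\|_{C_t}+a_t\|s_t\|_{C_t}\big)=\varepsilon. \tag{7}$$
If $\sum_{l\le t}a_l\ge N$, scale the triple down so that this sum equals $N$. This iteration is then the last, and we set $K=t$.

6. **Updates.** Record each $e_{t,i}=(g'_{t,i}-g_{t,i})/n$, and then their sum $\bar e_t$. Put
$$\theta_{t+1}=\theta_t-a_t\beta r_t,\qquad c_{t+1}=\arg\min_{w\in\mathcal W}\Big\{\langle a_t\bar e_t-u_t,w\rangle+\tfrac12\|w-c_t\|^2_{H_{t+1}}\Big\},$$
$$P_{t+1}\propto P_te^{h_t/\lambda},\qquad h_t(y)=\langle\pi_t,y-y_t\rangle-\tfrac{a_t}2\langle s_t,y-y_t\rangle_+ .$$

The output is $(\bar w,\bar v)=\frac1N\sum_{t\le K}a_t(w_t,v_t)$, with idle iterations omitted. The method makes at most $2K$ $v$-steps and draws at most $2nK$ subgradients. All selections are taken to be measurable.

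Step 5 is always possible. The convex set

$$\{(\langle z_t,w\rangle-\mu_t,\ w-c_t,\ y(w)-y_t):w\in\mathcal W\}$$

is disjoint from

$$(-\infty,0)\times\{x:\|x\|_{H_t}<2\sqrt\varepsilon\}\times\{x:\|x\|_{C_t^{-1}}<\tfrac1{100}\}.$$

A separating functional is a nonzero triple with $a_t\ge0$ that satisfies (6). In an idle iteration, separate in the last two components only. Since (6) is positively homogeneous, rescaling gives (7).

In the last iteration (7) holds with "$\le$". In particular, $a_t\le1$ always. Each $h_t$ is concave, so $P_{t+1}$ is log-concave. Lemma 3 shows that it can be normalized.

### 2.3 Analysis

We use two published facts.

- **Log-concave variables** [18, Section 5]. A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$, and $\Pr(|Y|>x)\le e^{1-x}$.
- **Davis' inequality**, with the constant of [19]. A Hilbert-space-valued martingale starting at $0$ with increments $d_i$ satisfies $\mathbb E\|\sum_id_i\|\le2\,\mathbb E(\sum_i\|d_i\|^2)^{1/2}$.

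The first lemma bounds the regret of the inner loop.

**Lemma 1.** In every iteration that is not idle,
$$\frac1n\sum_i\langle g_{t,i}-A^\top q_t,w_{t,i}\rangle-\mu_t\le2\varepsilon+\tfrac32\delta_t.$$

*Proof.* Drop the index $t$, and put $\chi(w)=-\langle A^\top q,w\rangle/n$. The Hessian of $F_i$ is $H^{i-1}$. Hence, for $w\in\mathcal S$,

$$(F_i+\psi_i)(w)\ge F_i(w_i)+\tfrac1n\langle g_i,w-w_i\rangle+\tfrac12\|w-w_i\|^2_{H^i}\ge F_i(w_i)-\tfrac12\|g_i/n\|^2_{(H^i)^{-1}}.$$

We have $F_1\ge\chi$ and $F_{i+1}=F_i+\psi_i+\chi$. Induction and (4) give

$$\min_{\mathcal S}(F_n+\psi_n)\ge\sum_i\chi(w_i)-\delta.$$

On the other hand, (4) and the definition of $\mathcal S$ give, for $w\in\mathcal S$,

$$(F_n+\psi_n)(w)\le2\varepsilon+n\chi(w)+\tfrac1n\sum_i\langle g_i,w-w_i\rangle+\tfrac12\delta.$$

Combine the two bounds at a point $w$ attaining $\mu$. ∎

Next, two $v$-steps give a lower model of $\phi_t$ with a kink through $y_t$. Smoothness provides enough slack to evaluate this kink at a randomly perturbed copy of $y_*$. Let $Q$ be the distribution with density proportional to $e^{-\|y-y_*\|_1/\tau}$. It has mean $y_*$ and covariance $2\tau^2I$.

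**Lemma 2.** In every iteration that is not idle,
$$\phi_t(y(w_t))-\varphi(v_*)\le-\langle A^\top q_t,w_t-w_*\rangle+\tfrac1{100}\|s_t\|_{C_t}-\tfrac12\mathbb E_{Y\sim Q}\langle s_t,Y-y_t\rangle_++\tfrac\varepsilon8 .$$

*Proof.* Write $x=y_t$ and $x'=y(w_t)$, drop the index $t$, and put

$$L=\phi(x')+\langle q,y_*-x'\rangle-\langle s,x'-x\rangle.$$

Convexity at $x'$ gives

$$\phi(y_*)\ge L+\langle s,y_*-x\rangle .$$

Since $\phi$ is convex and $\beta$-smooth, $\phi(x)\ge\phi(x')+\langle q+s,x-x'\rangle+\|s\|^2/(2\beta)$. Convexity at $x$ therefore gives

$$\phi(y_*)\ge L+\|s\|^2/(2\beta).$$

Use the second bound if $\langle s,y_*-x\rangle\le0$, and the average of the two otherwise. In both cases,

$$\varphi(v_*)\ge\phi(y_*)\ge L+\tfrac12\langle s,y_*-x\rangle_++\|s\|^2/(4\beta).$$

The variable $\langle s,Y-y_*\rangle$ is centered with variance $2\tau^2\|s\|^2$, so its positive part has mean at most $\tau\|s\|/\sqrt2$. Consequently,

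$$\tfrac12\langle s,y_*-x\rangle_++\frac{\|s\|^2}{4\beta}\ge\tfrac12\mathbb E_Q\langle s,Y-x\rangle_+-\frac{\sqrt2\,\tau\|s\|}4+\frac{\|s\|^2}{4\beta}\ge\tfrac12\mathbb E_Q\langle s,Y-x\rangle_+-\frac{\beta\tau^2}8.$$

Finally, $x'-y_*=-A(w_t-w_*)$, and $w_t\in\mathcal S_t$ gives $\langle s,x'-x\rangle\le\|s\|_{C_t}/100$. ∎

The kink lowers the normalizing constant of $P_t$ to first order, whereas a centered linear term raises it only to second order.

**Lemma 3.** In every iteration,
$$\lambda\log\mathbb E_{P_t}e^{h_t/\lambda}\le\tfrac1{200}\big(\|\pi_t\|_{C_t}-3a_t\|s_t\|_{C_t}\big).$$

*Proof.* Let $Y$ be real and log-concave with mean $0$ and variance $1$. The tail bound gives $\mathbb E|Y|^k\le e\,k!$. For $|x|\le\frac12$ it follows that

$$\mathbb Ee^{xY}\le1+\frac{x^2}2+\frac{e|x|^3}{1-|x|}\le e^{4x^2}.$$

The density bound gives $\mathbb E|Y|\ge\frac14$, hence $\mathbb EY_+\ge\frac18$. For $0\le x\le\frac18$ it follows that

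$$\mathbb Ee^{-xY_+}\le1-\frac x8+\frac{x^2}2\le e^{-x/16}.$$

Drop the index $t$. By (5) and (7), both $\|\pi\|_\Sigma$ and $a\|s\|_\Sigma$ are at most $200\varepsilon=\lambda/5000$. Let $\hat h$ be $h$ with $y_t$ replaced by the true mean $\hat y$. One-dimensional marginals of $P$ are log-concave, so Cauchy–Schwarz and the two estimates give

$$\lambda\log\mathbb E_Pe^{\hat h/\lambda}\le\frac\lambda2\log\mathbb E_Pe^{2\langle\pi,y-\hat y\rangle/\lambda}+\frac\lambda2\log\mathbb E_Pe^{-a\langle s,y-\hat y\rangle_+/\lambda}\le\frac{8\|\pi\|_\Sigma^2}\lambda-\frac{a\|s\|_\Sigma}{32}.$$

By (5), the right side is at most $0.0016\|\pi\|_C-0.022\,a\|s\|_C$. Also by (5), $h\le\hat h+0.002\|\pi\|_C+0.001\,a\|s\|_C$ everywhere. Adding these bounds proves the claim. ∎

We can now state the main result. Define

$$\mathcal I=m\log\frac\kappa\tau+\frac1{\kappa\tau}\sum_{i=1}^m\min\big\{y_{*,i}^2,\ \tau|y_{*,i}|\big\}.$$

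**Theorem 1.** Algorithm 1 satisfies $\mathbb EK<\infty$. With $T=nN$ and $\varepsilon=\beta\tau^2$,

$$\mathbb E\operatorname{Err}(\bar w,\bar v)+\frac{\varepsilon\,\mathbb EK}{2N}\ \le\ \frac{111\,\mathbb E\mathcal R}{T}+26\,\varepsilon+\frac{10^6\,\varepsilon\,\mathcal I}{N}+\frac{\rho^2}{2\beta N}. \tag{8}$$

Both terms on the left are nonnegative, so (8) controls the error and the number of oracle calls together. For $\kappa=\tau$ we have

$$\varepsilon\mathcal I=\beta\sum_i\min\{y_{*,i}^2,\tau|y_{*,i}|\}.$$

This takes the place of $\beta\|Bv_*\|^2$ in (2), and it charges large coordinates only linearly.

*Proof.* **One iteration.** Define

$$\Delta_t=\ell(w_t)+\phi_t(y(w_t))-f_*,\qquad M_t=\sum_i\langle e_{t,i},w_{t,i}-c_t\rangle,$$
$$Z_t=\frac1n\sum_i\langle\ell'(w_{t,i})-g'_{t,i},\,w_{t,i}-w_*\rangle,$$

all three being zero in idle iterations. In the other iterations, convexity gives

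$$\ell(w_t)-\ell(w_*)\le\frac1n\sum_i\langle g_{t,i},w_{t,i}-w_*\rangle+M_t+\langle\bar e_t,c_t-w_*\rangle+Z_t .$$

Add Lemma 2, apply Lemma 1, and multiply by $a_t\le1$. Then bound $a_t(\mu_t-\langle z_t,w_*\rangle)$ by (6) at $w=w_*$. The result is

$$\begin{aligned}a_t\Delta_t\le{}&\tfrac{17}8a_t\varepsilon+\tfrac32\delta_t+|M_t|+a_tZ_t\\&+\Big[\langle a_t\bar e_t-u_t,c_t-w_*\rangle-2\sqrt\varepsilon\|u_t\|_{H_t^{-1}}\Big]\\&+\Big[\mathbb E_Qh_t+\tfrac1{100}\big(a_t\|s_t\|_{C_t}-\|\pi_t\|_{C_t}\big)\Big].\end{aligned} \tag{9}$$

In an idle iteration, (9) follows from (6) alone. We now sum (9) over $t\le k$, for any $k\le K$.

**The first bracket.** Optimality of $c_{t+1}$ gives

$$\langle a_t\bar e_t-u_t,c_t-w_*\rangle\le\tfrac12\|c_t-w_*\|^2_{H_{t+1}}-\tfrac12\|c_{t+1}-w_*\|^2_{H_{t+1}}+\|\bar e_t\|^2_{H_{t+1}^{-1}}+\|u_t\|^2_{H_t^{-1}}.$$

By (4), the distance terms sum to at most $\frac12\Lambda_{k+1}$, and $\|\bar e_t\|^2_{H_{t+1}^{-1}}\le2\delta_t$. By (7), $\|u_t\|_{H_t^{-1}}\le\sqrt\varepsilon$. The first brackets therefore sum to at most

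$$\tfrac52\Lambda_{k+1}-\sum_{t\le k}\sqrt\varepsilon\|u_t\|_{H_t^{-1}}. \tag{10}$$

**The second bracket.** With $x_i=|y_{*,i}|/\tau$, direct integration gives

$$\mathrm{KL}(Q\|P_1)=\sum_i\Big[\log\frac\kappa\tau-1+\frac\tau\kappa(x_i+e^{-x_i})\Big]\le\mathcal I,$$

because $\tau\le\kappa$ and $x+e^{-x}-1\le\min\{x,x^2\}$. The Gibbs variational inequality yields

$$\sum_{t\le k}\mathbb E_Qh_t\le\lambda\mathcal I+\lambda\log\mathbb E_{P_1}e^{\sum_{t\le k}h_t/\lambda}=\lambda\mathcal I+\sum_{t\le k}\lambda\log\mathbb E_{P_t}e^{h_t/\lambda}.$$

By Lemma 3, the second brackets sum to at most

$$\lambda\mathcal I-\tfrac1{200}\sum_{t\le k}\big(\|\pi_t\|_{C_t}+a_t\|s_t\|_{C_t}\big). \tag{11}$$

By (7), each iteration before the last contributes exactly $(1-a_t)\varepsilon$ to the sums subtracted in (10) and (11). Together these sums are therefore at least $\varepsilon(k-1-N)$.

**The multiplier.** Since $a_t\le1$,

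$$\frac{\|\theta_{t+1}\|^2-\|\theta_t\|^2}{2\beta}\le a_t\Big(-\langle\theta_t,r_t\rangle+\frac\beta2\|r_t\|^2\Big).$$

Use $\theta_{k+1}=-\beta\sum_{t\le k}a_tr_t$ and $\frac\beta2x^2\ge\rho x-\frac{\rho^2}{2\beta}$ to obtain

$$\sum_{t\le k}a_t\Delta_t\ge\mathcal E_k-\frac{\rho^2}{2\beta},\qquad\mathcal E_k:=\sum_{t\le k}a_t\big(f(w_t,v_t)-f_*\big)+\rho\Big\|\sum_{t\le k}a_tr_t\Big\|.$$

By (3), $\mathcal E_k\ge0$. By convexity, $\mathcal E_K\ge N\operatorname{Err}(\bar w,\bar v)$. Combining the estimates gives, on every sample path,

$$\mathcal E_k+\varepsilon k\le\tfrac{25}8\varepsilon N+\varepsilon+4\Lambda_{k+1}+\lambda\mathcal I+\frac{\rho^2}{2\beta}+\sum_{t\le k}\big(|M_t|+a_tZ_t\big). \tag{12}$$

**The noise.** Fix an integer $k_0$ and take $k=\min\{K,k_0\}$. Whether iteration $t$ occurs, and whether it is idle, is known before its samples are drawn.

The points $w_{t,i}$ and the weight $a_t$ do not depend on the samples behind $g'_{t,1},\dots,g'_{t,n}$. Hence $\mathbb E\sum_{t\le k}a_tZ_t=0$.

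When the samples are revealed pair by pair, the $e_{t,i}$ are martingale differences and the $w_{t,i}$ are predictable. By (4) and the definition of $\mathcal S_t$,

$$\sum_i\langle e_{t,i},w_{t,i}-c_t\rangle^2\le\max_i\|w_{t,i}-c_t\|^2_{H_{t+1}}\sum_i\|e_{t,i}\|^2_{H_{t+1}^{-1}}\le(4\varepsilon+\delta_t)\,2\delta_t .$$

Squaring shows that $2\sqrt{8\varepsilon\delta+2\delta^2}\le\varepsilon/2+17\delta$ for all $\delta\ge0$. Davis' inequality, applied within each iteration, now gives

$$\mathbb E\sum_{t\le k}|M_t|\le\tfrac\varepsilon2\,\mathbb Ek+17\,\mathbb E\Lambda_{k+1}.$$

Let $\mathcal R_k$ be $\mathcal R$ restricted to the first $k$ iterations. By subadditivity of the square root, $\Lambda_{k+1}-\varepsilon$ is at most the sum of the contributions of the three kinds of recorded vectors.

- The vectors $g_{t,i}/n$ contribute at most $\mathcal R_k/n$.
- The vectors $e_{t,i}$ contribute at most $\sqrt2\,\mathcal R_k/n$.
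- For each $j$, the array $(\bar e_{t,[j]})_{t\le k}$ is the final value of a martingale whose increments place $e_{t,i,[j]}$ in slot $t$. By Davis' inequality, the vectors $\bar e_t$ contribute at most $2\sqrt2\,\mathbb E\mathcal R_k/n$ in expectation.

Thus $\mathbb E\Lambda_{k+1}\le\varepsilon+(1+3\sqrt2)\,\mathbb E\mathcal R_k/n$. Taking expectations in (12) gives

$$\mathbb E\mathcal E_k+\tfrac\varepsilon2\,\mathbb Ek\le26\,\varepsilon N+\frac{111\,\mathbb E\mathcal R_k}n+\lambda\mathcal I+\frac{\rho^2}{2\beta}. \tag{13}$$

**Termination.** Jensen's inequality and the second-moment bounds give

$$\mathbb E\mathcal R_k\le\Gamma\sqrt{2n\,\mathbb Ek}. \tag{14}$$

Together, (13) and (14) bound $\mathbb Ek$ independently of $k_0$, so $\mathbb EK<\infty$. Let $k_0\to\infty$, using Fatou's lemma for $\mathcal E_k$ and monotone convergence for the other terms. Dividing by $N$ gives (8). ∎

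### 2.4 Dimension-Free Rates

Given a target $\varepsilon>0$ and an integer $N$, choose

$$\beta=\frac{\rho^2}{\varepsilon N},\qquad\tau=\frac{\varepsilon\sqrt N}\rho,\qquad n=\max\Big\{1,\Big\lceil\frac{\Gamma^2}{N\varepsilon^2}\Big\rceil\Big\}. \tag{15}$$

Then $\beta\tau^2=\varepsilon$, as required. This choice uses the single number $\Gamma$. The individual $G_j$ need not be known.

**Proposition 1.** Under (15), if $\mathcal I\le N$, then $\mathbb E\operatorname{Err}(\bar w,\bar v)=O(\varepsilon)$. The expected numbers of $v$-steps and subgradients are $O(N)$ and $O(\Gamma^2/\varepsilon^2+N)$. All constants are absolute.

*Proof.* Put $x=\mathbb EK/N$. By (14) and (15), $\mathbb E\mathcal R/T\le\varepsilon\sqrt{2x}$. Hence (8) gives

$$\varepsilon^{-1}\,\mathbb E\operatorname{Err}(\bar w,\bar v)+x/2\le111\sqrt{2x}+10^6+27.$$

This bounds $x$, and then the error, by absolute multiples of $1$ and $\varepsilon$. ∎

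**Corollary 1.** Let $1\le p\le2$ and $\|Bv_*\|_p\le R$ with $R>0$, and put $X=(\rho R/\varepsilon)^{2p/(p+2)}$. Expected error $O(\varepsilon)$ is attained with $O(\lceil X\rceil)$ $v$-steps and $O(\Gamma^2/\varepsilon^2+\lceil X\rceil)$ subgradients in expectation.

*Proof.* Take $N=\lceil X\rceil$ and $\kappa=\tau$. Since $\min\{x,x^2\}\le x^p$ for $x\ge0$,

$$\mathcal I\le(R/\tau)^p=X^{(p+2)/2}N^{-p/2}\le N.$$

Apply Proposition 1. ∎

Setting $\varepsilon=\Gamma/\sqrt T+\rho R/N^{1/2+1/p}$ gives the rate stated in the introduction.

**Remark.** If $Bv_*$ has $s$ nonzero entries, then $\|Bv_*\|_1\le\sqrt s\,\|Bv_*\|_2$. The case $p=1$ then improves the Euclidean coupling term by a factor of order $\sqrt{N/s}$, without knowledge of the support and however large $m$ is.

### 2.5 High-Accuracy Rates

When $X$ exceeds the number of constraints, a wider initial density does better.

**Corollary 2.** In the setting of Corollary 1, suppose $X\ge m$, and let $N=\lceil m+\frac32m\log(X/m)\rceil$. Expected error $O(\varepsilon)$ is attained with $O(N)$ $v$-steps and $O(\Gamma^2/\varepsilon^2+N)$ subgradients in expectation.

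*Proof.* Take $\kappa=\tau(X/m)^{3/2}$. Since $N\ge m$, Hölder's inequality gives

$$\frac{\|y_*\|_1}\tau\le\frac{m^{1-1/p}R\rho}{\varepsilon\sqrt m}=m\Big(\frac Xm\Big)^{1/2+1/p}\le m\Big(\frac Xm\Big)^{3/2}.$$

Therefore $\mathcal I\le m\log(\kappa/\tau)+\|y_*\|_1/\kappa\le N$. Apply Proposition 1. ∎

## 3 Lower Bound

Consider any randomized method that knows $\ell,\mathcal W,A,B,b$ and learns about $(\varphi,\mathcal V)$ only through $v$-steps. It may choose $y$, $\theta$ and $\beta>0$ freely at each step. An output outside $\mathcal W\times\mathcal V$ has infinite error.

The proof uses the conditional invariance of a random matrix under adaptive queries, in the spirit of [20].

**Theorem 2.** Let $1\le p\le2$ and $\rho,R>0$, let $N\ge1$ be an integer, and put $m=40N+4$. There is a family of instances of (1) with $m$ constraints, $\ell=0$, $\theta_*=0$ and $\|Bv_*\|_p\le R$ that has the following property. Any method making at most $N$ $v$-steps in expectation on each instance has, on some instance,

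$$\mathbb E\operatorname{Err}\ge\frac{\rho R}{72\,m^{1/2+1/p}}.$$

*Proof.* Put $d=m/2=20N+2$ and $\eta=R/(5m^{1/p})$, and let $\mathbf e$ be the first coordinate vector of $\mathbb R^d$. Take $\ell=\varphi=0$, $Aw=(w,w)$, $B=-I$ and $b=0$. Let $\mathcal W$ be the centered ball of radius $5\eta\sqrt d$. For an orthogonal matrix $U$, let

$$\mathcal V=\{(x,\ Ux+\eta\mathbf e):x\in\mathbb R^d\}.$$

The family consists of those $U$ for which the problem is feasible. For such $U$,

$$\|Bv_*\|_p\le m^{1/p-1/2}\sqrt2\,\|w_*\|\le R.$$

For every $v\in\mathcal V$, the triangle inequality gives

$$\operatorname{Err}(w,v)\ge\frac\rho{\sqrt2}\,\|w-Uw-\eta\mathbf e\|. \tag{16}$$

A $v$-step is a Euclidean projection onto $\mathcal V$. The projection of $(x_1,x_2)$ is

$$\tfrac12\big(x_1+U^\top(x_2-\eta\mathbf e),\ \ Ux_1+x_2+\eta\mathbf e\big),$$

so it can be computed from two products with $U$ or $U^\top$.

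**The determinant is hidden.** Draw $U$ from Haar measure on the orthogonal group, and condition on the method's random seed. Truncate the method: if it asks for more than $10N$ $v$-steps, stop it and output $\bar w=0$. Reveal the additional product $U\bar w$.

The transcript specifies $U$ on a subspace of dimension at most $20N+1<d$. By induction over the queries and invariance of Haar measure, $U$ is conditionally uniform among the orthogonal matrices consistent with the transcript. Composing $U$ with the reflection along a direction orthogonal to that subspace preserves this conditional law and changes the sign of $\det U$. Thus $\det U$ is independent of the transcript. In particular, the residual

$$\omega=\|\bar w-U\bar w-\eta\mathbf e\|$$

has the same law given $\det U=1$ as given $\det U=-1$.

**Determinant $-1$.** Since $d$ is even, $U$ has eigenvalue $1$. Choose a unit vector $z$ uniformly from that eigenspace. Invariance under conjugation makes $z$ uniform on the sphere. Its first coordinate has density at most $\sqrt{d/(2\pi)}$, so

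$$\Pr\big(|z_1|\ge1/(10\sqrt d)\big)\ge0.9. \tag{17}$$

Since $\langle z,\bar w-U\bar w-\eta\mathbf e\rangle=-\eta z_1$, we have $\omega\ge\eta/(10\sqrt d)$ with probability at least $0.9$. The same therefore holds given $\det U=1$.

**Determinant $1$.** Now $(I-2\mathbf e\mathbf e^\top)U$ is uniform among the orthogonal matrices of determinant $-1$. Let $z$ be a fixed unit vector of this matrix, chosen as above. Then $(I-U)z=2z_1\mathbf e$, so $w_*=\eta z/(2z_1)$ satisfies $w_*=Uw_*+\eta\mathbf e$. By (17), $w_*\in\mathcal W$ with probability at least $0.9$, and then $U$ belongs to the family.

By Markov's inequality, on any member of the family the method is truncated with probability at most $0.1$. So, given $\det U=1$, with probability at least $0.7$ the instance is in the family, there is no truncation, and $\omega\ge\eta/(10\sqrt d)$. On this event, (16) gives

$$\operatorname{Err}\ge\frac{\rho\eta}{10\sqrt m}=\frac{\rho R}{50\,m^{1/2+1/p}}.$$

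Averaging over $U$ completes the proof. ∎

Appending zero rows to the constraint extends the theorem to larger $m$. Hence $\Omega(\min\{X,m\})$ $v$-steps are necessary whenever this minimum exceeds an absolute constant. Corollary 1 is therefore optimal for $X\le m$, and Corollary 2 is optimal up to its logarithm. The sample term $\Gamma^2/\varepsilon^2$ is already necessary for a single group without coupling [21].

## 4 Conclusion

The coupling term of adaptive stochastic ADMM can be reduced from $\rho\|Bv_*\|_2/N$ to the optimal order $\rho\|Bv_*\|_p/N^{1/2+1/p}$. The number of proximal steps can be chosen separately from the number of samples, and the AdaGrad term is retained up to a constant.

These are oracle-complexity results. The constants are much larger than those in (2). The $w$-steps carry two ellipsoidal constraints, and each iteration needs constant-accuracy moments of an explicit log-concave density. Such moments can be estimated by sampling [18], but we have not analyzed the total arithmetic cost. We also leave open whether the logarithm in Corollary 2 is necessary.

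## References

1. D. Gabay and B. Mercier. A dual algorithm for the solution of nonlinear variational problems via finite element approximation. *Comput. Math. Appl.*, 1976.
2. B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.*, 2012.
3. H. Ouyang, N. He, L. Tran and A. Gray. Stochastic alternating direction method of multipliers. *ICML*, 2013.
4. P. Zhao, J. Yang, T. Zhang and P. Li. Adaptive stochastic alternating direction method of multipliers. arXiv:1312.4564.
5. J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
6. H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.
7. G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.
8. G. Lan, S. Lee and Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Program.*, 2020.
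9. K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. *NeurIPS*, 2020.
10. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
11. H. Li and Z. Lin. Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis. arXiv:1608.06366.
12. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
13. B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.
14. T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
15. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
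16. D. Bertsimas and S. Vempala. Solving convex programs by random walks. *J. ACM*, 2004.
17. A. Dalalyan and A. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning*, 2008.
18. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
19. A. Osękowski. Two inequalities for the first moments of a martingale, its square function and its maximal function. *Bull. Polish Acad. Sci. Math.*, 2005.
20. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
21. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
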